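# The Maximum Likelihood Gaussian Mixture Estimator Is Not Asymptotically MSE-Optimal for Specular Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel estimator based on a Gaussian mixture model (GMM) is known to approach the conditional mean estimator if the GMM approaches the channel density. In practice, the GMM is chosen by maximizing the likelihood. We ask whether this choice is asymptotically optimal when the training data are unlimited and the number $K$ of components grows. For channels with $L$ specular paths of bounded amplitude and $N\ge 4L$ antennas, it is not. We determine the maximal log-likelihood up to an additive constant. We then prove that every sequence of GMMs within a constant of this maximum keeps a positive excess mean square error (MSE), for every nonzero observation matrix and every noise level. For a single unit-gain path in a sector and $N\ge64$, we find the limit exactly. For large $K$, all maximizers have zero means and Toeplitz covariance matrices, and the estimator converges to the conditional mean estimator of a Rayleigh fading channel. At high signal-to-noise ratio, its MSE is $3/2$ times the minimum. Adding slowly vanishing noise to the training data restores optimality for invertible observation matrices.

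## I. Introduction

The conditional mean estimator (CME) minimizes the MSE but requires the channel distribution. Koller, Fesl, Turan, and Utschick [1] fit a $K$-component GMM to channel samples with the expectation-maximization (EM) algorithm and use the closed-form CME of that GMM. For invertible observation matrices, they prove pointwise convergence to the true CME whenever the GMM densities converge uniformly to the channel density. Such GMMs exist by a universal approximation theorem [2].

The theorem in [1] thus concerns a well-chosen sequence of GMMs, whereas the algorithm lets the likelihood choose. In this paper, we ask what the estimator chosen by the likelihood converges to. We grant the algorithm unlimited data and a global optimizer, and we consider channels made of a few propagation paths.

The limit is not the CME. A GMM can spend its components on resolving the angles of the paths or on resolving their complex gains. The likelihood rewards the angles so much more that the gains are never resolved, however large $K$ is. We prove this for any number of paths (Theorems 1 and 2). For one path, we determine the structure of the maximizers, the limiting estimator, and its loss of $1.76$ dB (Theorem 3).

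Section II states the models, and Section III reviews the likelihood fit and earlier work. Section IV contains the results, which are proved in the appendices.

*Notation:* Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information. We write $\mathcal N_{\mathbb C}(\mu,C)$ for the proper complex Gaussian law, $\|x\|_C^2=x^{\mathrm H}C^{-1}x$, and $\mathcal U$ for the uniform law on $[0,2\pi)$. The letter $c$ denotes positive constants which may change from line to line. They never depend on $K$, on the GMM, or on the parameter $\lambda$ below.

## II. Signal Models

The observation is
$$y=Ah+n,\qquad n\sim\mathcal N_{\mathbb C}(0,\Sigma),\quad\Sigma\succ0,$$
where the channel $h\in\mathbb C^N$ is independent of $n$. With $f_n$ the noise density, a postulated prior $Q$ yields the estimator
$$\hat h_Q(y)=\frac{\int h'f_n(y-Ah')\,dQ(h')}{\int f_n(y-Ah')\,dQ(h')}.\tag{1}$$
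If $h$ has law $P$, then $\hat h_P$ is the CME. The MSE of $\hat h_Q$ exceeds the minimum by
$$\mathcal E(Q;P)=\mathrm E\|\hat h_Q(y)-\hat h_P(y)\|^2 .$$

### A. Multipath Model

Let $a(\theta)=[1,e^{\mathrm j\theta},\dots,e^{\mathrm j(N-1)\theta}]^{\mathrm T}$. This is the response of a uniform linear array to a spatial frequency $\theta$, which we call the angle. It also describes a delay on equispaced subcarriers. For $0\le\lambda\le1$, let $P_\lambda$ be the law of
$$h=Bu+\sqrt\lambda\,z,\qquad B=[\rho_1a(\theta_1),\dots,\rho_La(\theta_L)].\tag{2}$$
We assume the following.

- The triple $(\rho,\theta)$, $u$, $z$ is independent.
- The entries of $u$ are independent and uniform on the unit circle, and $z\sim\mathcal N_{\mathbb C}(0,I)$.
- The vector $\theta\in[0,2\pi)^L$ has a bounded density.
- The amplitudes $\rho_\ell>0$ are bounded, and $\mathrm E\log\rho_\ell>-\infty$.

The amplitudes may depend on each other and on the angles. The law $P_0$ is the usual geometric model with random path phases, cf. [3]. The term $\sqrt\lambda z$ represents diffuse scattering or noise added to the training data.

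### B. Single-Path Model

A line-of-sight channel whose path gain has been removed is the special case
$$h=e^{\mathrm j\phi}a(\theta),\qquad \phi\sim\mathcal U,\quad\theta\text{ uniform on }[0,\Theta],\quad 0<\Theta\le\pi,\tag{3}$$
with $\phi$ and $\theta$ independent.

## III. Gaussian Mixture Models in the Literature

### A. The Likelihood Fit

A $K$-component GMM $Q$ has the density $q=\sum_{k=1}^Kp(k)q_k$, where $q_k$ is the density of $\mathcal N_{\mathbb C}(\mu_k,C_k)$ and $C_k\succ0$. Components of weight zero are allowed and are ignored. The responsibilities are $r_k(h)=p(k)q_k(h)/q(h)$. For such a $Q$, (1) is the estimator of [1].

With unlimited data from $P_\lambda$, the objective of EM and its optimal value are
$$\mathcal L_\lambda(Q)=\mathrm E\log q(h),\qquad \mathcal L^*_{K,\lambda}=\sup_Q\mathcal L_\lambda(Q),$$
where the supremum is over all $K$-component GMMs. We call $\mathcal L^*_{K,\lambda}-\mathcal L_\lambda(Q)$ the *deficit* of $Q$.

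### B. Related Results

Approximation of densities by mixtures is studied in [2], [4], [5]. For location mixtures fitted to noisy data, maximum likelihood gives near-optimal denoisers [6]. With free variances, the sample likelihood is unbounded [7]. That degeneracy is absent here, since $\mathcal L^*_{K,\lambda}$ turns out to be finite.

The closest negative result is the manifold overfitting theorem of Loaiza-Ganem et al. [8], which extends [9]. For any smooth law on a lower-dimensional manifold, it constructs densities that diverge on the manifold and converge weakly to that law. The true law is among these limits, so the theorem does not tell which limit the maximizers over a given model class have. We show that for GMMs and specular channels, all maximizers and near-maximizers fail. Adding noise is a known remedy for singular data, see, e.g., [10].

Böck et al. [3] prove that a channel has zero mean and Toeplitz covariance when it is conditioned on information that leaves the path phases uniform. They argue informally that a trained latent variable is of this kind, observe this for variational autoencoders, and impose the structure on GMMs. Theorem 3 proves, for the model (3), that the unconstrained likelihood produces this structure by itself.

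## IV. Main Part

### A. Growth of the Likelihood

For $0\le m\le N$, let
$$\kappa_m=\frac2L\sum_{i=0}^{m-1}\Big\lfloor\frac iL\Big\rfloor,\qquad
\Psi(K,\lambda)=\min_{0\le m\le N}\big\{(\kappa_m-1)\log K-(N-m)\log\lambda\big\},$$
with the convention $0\log0=0$.

**Theorem 1.** *In the model (2), let $N\ge4L$ and $0\le\lambda\le K^{-6/L}$. Then*
$$|\mathcal L^*_{K,\lambda}-\Psi(K,\lambda)|\le c .$$
*In particular, if $L$ divides $N$, then $\mathcal L^*_{K,0}=\big[\tfrac NL(\tfrac NL-1)-1\big]\log K+O(1)$.*

### B. Non-Convergence of the Estimator

The next theorem is proved together with Theorem 1 in Appendix A.

**Theorem 2.** *In the model (2), let $N\ge4L$ and $0\le\lambda_K\le K^{-6/L}$. Along any sequence $K\to\infty$, let $Q_K$ be $K$-component GMMs whose deficits for $P_{\lambda_K}$ are bounded. Then, for every $A\ne0$ and every $\Sigma\succ0$,*
$$\liminf_{K\to\infty}\mathcal E(Q_K;P_0)>0\qquad\text{and}\qquad\liminf_{K\to\infty}\mathcal E(Q_K;P_{\lambda_K})>0 .$$

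The cause is the training criterion, since GMMs trained with enough noise do succeed. The following complement is proved by standard arguments in Appendix B.

**Proposition 1.** *Let $\lambda_K\to\lambda\ge0$ and $K\lambda_K^{3L/2}\to\infty$. If the deficits of $Q_K$ for $P_{\lambda_K}$ tend to zero and $A$ is invertible, then $\mathcal E(Q_K;P_\lambda)\to0$.*

### C. The Limit for a Single Path

Let $P^\circ$ be the law of $g\,a(\theta)$, where $\theta$ is as in (3) and $g\sim\mathcal N_{\mathbb C}(0,1)$ is independent of $\theta$. This is the channel (3) with Rayleigh fading in place of its constant amplitude. Appendix C proves the following.

**Theorem 3.** *In the model (3), let $N\ge64$. For every $K$, the supremum $\mathcal L^*_{K,0}$ is attained. Any sequence of maximizers $Q_K$ has these properties.*

1. *For all sufficiently large $K$, every $\mu_k$ is zero and every $C_k$ is Toeplitz.*
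2. *$Q_K\to P^\circ$ weakly. For invertible $A$, we have $\mathrm E\|\hat h_{Q_K}(y)-\hat h_{P^\circ}(y)\|^2\to0$.*
3. *For $A=I$ and $\Sigma=\sigma^2I$,*
$$\lim_{\sigma\to0}\ \lim_{K\to\infty}\ \frac{\mathrm E\|h-\hat h_{Q_K}(y)\|^2}{\mathrm E\|h-\mathrm E[h\mid y]\|^2}=\frac32 .$$

### D. Discussion of the Theorems

The mechanism can be described informally for the model (3). Halving the angular width of all components doubles $K$ and gains about $(N^2-N-1)\log2$ in log-likelihood. Halving their range of phases also doubles $K$ but gains only about $\log2$. The first gain does not diminish as $K$ grows, so the phase is never resolved. The estimator then removes the noise outside a three-dimensional set, although the channel lies on a two-dimensional one.

Applied to subsequences, Theorem 2 shows that any GMMs with $\mathcal E(Q_K;P_0)\to0$ have deficits for $P_0$ tending to infinity. Thus a comparison by likelihood eventually rejects every asymptotically optimal sequence.

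These results do not contradict [1], because $P_0$ has no density. The laws $P_\lambda$ with $\lambda>0$ do satisfy the hypothesis of [1]. For them, Theorem 2 and Proposition 1 show that the limits $K\to\infty$ and $\lambda\to0$ do not commute, and that $\lambda^{-L/6}$ components are not enough as $\lambda\to0$.

Our results concern the population likelihood and do not describe poor local optima of EM. Bounded amplitudes are needed in our proof, so the conditionally Gaussian 3GPP model simulated in [1] is not covered. We do not give numerical values for the gap in Theorem 2 or for the threshold on $K$ in Theorem 3.

## V. Conclusion and Outlook

For specular channels, the GMM estimator trained by maximum likelihood keeps a positive excess MSE as $K\to\infty$. For a single path, it converges to the estimator of a Rayleigh fading channel. It remains open to locate the transition between $\lambda=K^{-6/L}$ and $\lambda=K^{-2/(3L)}$, and to identify the limit for several paths.

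## Appendix A: Proof of Theorems 1 and 2

We use two classical facts. Heine's formula [11] states that, for a finite measure $\nu$ on the circle,
$$\det\int aa^{\mathrm H}d\nu=\frac1{N!}\int\prod_{i<l}|e^{\mathrm j\theta_i}-e^{\mathrm j\theta_l}|^2\,d\nu^{\otimes N}.\tag{4}$$
The logarithmic Hardy–Littlewood–Sobolev inequality on the circle [12] states that, for independent $\theta,\theta'$ with a common law $\nu$,
$$-\mathrm E\log|e^{\mathrm j\theta}-e^{\mathrm j\theta'}|=\sum_{i\ge1}\frac{|\mathrm Ee^{\mathrm ji\theta}|^2}{i}\le\mathrm{KL}(\nu\|\mathcal U).\tag{5}$$

The following lemma is an entropic relative of the bounds on the mass of a convex set by a power of its volume in [13]. The extra term $D$ is what yields Theorem 2.

**Lemma 1.** *Let $4L\le m\le N$. Let $k$ be a finitely valued random label generated from $h\sim P_\lambda$, and let $q_k$ be arbitrary Gaussian densities with parameters $\mu_k,C_k$. Put $\tilde C_k=C_k+\lambda I$ and $D=\mathrm E\log\det(I+B^{\mathrm H}\tilde C_k^{-1}B)\ge0$. Then*
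$$\mathrm E\log q_k(h)\le\kappa_mI(k;h)-(N-m)\log\lambda-D+c .$$

*Proof.* Write $\kappa=\kappa_m$ and $b=\lceil m/L\rceil$. With $p=\lfloor m/L\rfloor\ge4$, we have $\kappa\ge p(p-1)$ and $b\le p+1$. Hence $\kappa/2-b\ge1$. Split $I(k;h)=I_1+I_2$, where $I_1=I(k;\rho,\theta)$ and $I_2=I(k;u,z\mid\rho,\theta)$. Let
$$M=\mathrm E\|h-\mu_k\|^2_{C_k},\qquad F=\mathrm E\log\frac{\det\tilde C_k}{\det C_k}\ge0 .$$

*Phases.* Fix $B,\mu,C$. A Gaussian integral and the bounds $\tilde C/\kappa\preceq C+\lambda I/\kappa\preceq\tilde C$ give
$$\mathrm E_z\,e^{-\|h-\mu\|_C^2/\kappa}\le\kappa^N\frac{\det C}{\det\tilde C}\,e^{-\|Bu-\mu\|^2_{\tilde C}/\kappa}.$$
Write $I+B^{\mathrm H}\tilde C^{-1}B=U^{\mathrm H}U$, where $U$ is lower triangular with positive diagonal. Since $\|u\|^2=L$, completing the square gives $\|Bu-\mu\|^2_{\tilde C}+L\ge\|U(u-u_0)\|^2$ for some fixed $u_0$. Uniformly in $v\in\mathbb C$ and $t>0$, we have $\mathrm Ee^{-t^2|u_\ell-v|^2/\kappa}\le c/t$. Integrating over $u_L,\dots,u_1$ in this order yields
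$$\mathrm E_{u,z}\,e^{-\|h-\mu\|_C^2/\kappa}\le c\,\frac{\det C}{\det\tilde C}\,\det(I+B^{\mathrm H}\tilde C^{-1}B)^{-1/2}.$$
The Donsker–Varadhan inequality, applied conditionally on $(k,\rho,\theta)$, now gives
$$I_2\ge-M/\kappa+F+D/2-c.\tag{6}$$

*Angles.* Let $J\ge1$ be the least integer such that all pairwise circular distances of $\theta_1,\dots,\theta_L$ are at least $4\pi2^{-J}$. Divide the circle into $2^J$ equal arcs. Let $Y$ record $J$ and the arc containing each $\theta_\ell$. The bounded density gives $\Pr(J>i)\le c2^{-i}$, so $\mathrm EJ$ and the entropy $H(Y)$ are finite.

Draw $b$ conditionally independent copies $B_1,\dots,B_b$ of $B$ given $(k,Y)$. Form a matrix $Z$ from $m$ of their columns, taking $m_\ell\in\{p,b\}$ columns from path $\ell$. Then $\sum_\ell m_\ell(m_\ell-1)=L\kappa$. By Fischer's determinant inequality,
$$\det\tilde C_k\prod_{i=1}^b\det(I+B_i^{\mathrm H}\tilde C_k^{-1}B_i)\ge\det\Big(\tilde C_k+\sum_iB_iB_i^{\mathrm H}\Big)\ge\lambda^{N-m}\det(Z^{\mathrm H}Z).$$
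By Cauchy–Binet, $\det(Z^{\mathrm H}Z)$ is at least the squared modulus of the minor from the first $m$ rows. This is the product of the squared amplitudes and of the squared chord lengths between all pairs of selected angles.

Take logarithms and expectations. The amplitudes contribute at least $-c$. So do the chords between different paths, since they have length at least $2^{-J}$. By (5), the chords within path $\ell$ contribute at least $-m_\ell(m_\ell-1)d_\ell$, where $d_\ell=\mathrm E\,\mathrm{KL}(P_{\theta_\ell|k,Y}\|\mathcal U)$. Moreover,
$$\sum_\ell d_\ell\le\mathrm E\,\mathrm{KL}(P_{\theta|k,Y}\|\mathcal U^{\otimes L})\le I_1+H(Y)+c .$$
Averaging over the cyclic shifts of $(m_1,\dots,m_L)$ therefore gives
$$\mathrm E\log\det\tilde C_k+bD\ge(N-m)\log\lambda-\kappa I_1-c.\tag{7}$$

Finally, $\mathrm E\log q_k(h)=-N\log\pi-\mathrm E\log\det\tilde C_k+F-M$. By (7) and then (6), this is at most
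$$\kappa I(k;h)-(N-m)\log\lambda-(\kappa/2-b)D-(\kappa-1)F+c.\qquad\blacksquare$$

*Proof of Theorem 1.* In the definition of $\Psi$, passing from $m$ to $m+1$ adds $\frac2L\lfloor m/L\rfloor\log K+\log\lambda$. This is nonpositive for $m<4L$, so the minimum is attained at some $m\ge4L$. For $\lambda=0$ it is attained at $m=N$.

Given a GMM $Q$, draw $k$ from the responsibilities and let $w$ be the law of $k$. Then
$$\mathcal L_\lambda(Q)=\mathrm E\log q_k(h)-I(k;h)-\mathrm{KL}(w\|p).\tag{8}$$
Lemma 1 and $I(k;h)\le\log K$ give
$$\mathcal L_\lambda(Q)\le\Psi(K,\lambda)-D-\mathrm{KL}(w\|p)+c,\tag{9}$$
which proves the upper bound.

For the lower bound, divide the circle into $\lfloor K^{1/L}\rfloor$ equal arcs. To each $L$-tuple of arcs, with uniform laws $\nu_1,\dots,\nu_L$, assign a zero-mean component with covariance
$$T=\int aa^{\mathrm H}\,d(\lambda\mathcal U+\nu_1+\dots+\nu_L).$$
Use equal weights. Among any $m$ points in $L$ arcs, at least $L\kappa_m/2$ pairs share an arc. Expanding (4) thus gives $\det T\le c\max_m\lambda^{N-m}K^{-\kappa_m}$.

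Bound $q(h)$ from below by the term whose tuple contains $\theta$. For that term,
$$\mathrm E\|h\|_T^2=\mathrm E\operatorname{tr}\big[T^{-1}(BB^{\mathrm H}+\lambda I)\big]\le c .$$
Indeed, this expectation equals $N$ for uniform $\theta$ and unit amplitudes, and both the density and the amplitudes are bounded. Hence $\mathcal L^*_{K,\lambda}\ge\Psi(K,\lambda)-c$. $\blacksquare$

*Proof of Theorem 2.* Constants may now depend on $A$ and on the bound for the deficits. By (9) and Theorem 1,
$$D+\mathrm{KL}(w\|p)\le c.\tag{10}$$

We first show that typical components are not too large. Write $q_k(h)e^{-\|h\|^2}=e^{-\zeta_k}\tilde q_k(h)$, where $\tilde q_k$ is a Gaussian density and
$$\zeta_k=\log\det(I+C_k)+\|\mu_k\|^2_{I+C_k}.$$
Apply Lemma 1 to the densities $\tilde q_k$ with the same label $k$. Together with (8), this gives $\mathcal L_{\lambda_K}(Q_K)\le\Psi(K,\lambda_K)-\mathrm E\zeta_k+c$. Hence $\mathrm E\zeta_k\le c$.

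Next, typical components are not too small. For $v=\rho_1a(\theta_1)$, we have $vv^{\mathrm H}\preceq\|v\|^2_{\tilde C_k}\tilde C_k$. Therefore
$$\|A\tilde C_kA^{\mathrm H}\|\ge\frac{\|Av\|^2}{\det(I+B^{\mathrm H}\tilde C_k^{-1}B)} .$$
The function $\|Aa(\cdot)\|^2$ is a nonzero trigonometric polynomial, so $\log\|Av\|$ is integrable. By (10), $\mathrm E\log^+(1/\|A\tilde C_kA^{\mathrm H}\|)\le c$.

By Markov's inequality and $\lambda_K\to0$, there is a constant $c_1$ such that, for large $K$, the set
$$\mathcal K=\{k:\ \|\mu_k\|\le c_1,\ \|C_k\|\le c_1,\ \|AC_kA^{\mathrm H}\|\ge1/c_1\}$$
has $w(\mathcal K)\ge1/2$. Data processing gives $p(\mathcal K)\ge\frac14e^{-2\mathrm{KL}(w\|p)}\ge1/c$.

Let $Q_K^A$ and $P_0^A$ be the images of $Q_K$ and $P_0$ under $A$. The support of $P_0^A$ is bounded. Choose a shell $\mathcal S=\{x:c_2\le\|x\|\le c_2+1\}$ outside this support, with $c_2>\|A\|c_1$. The image of any Gaussian satisfying the constraints in $\mathcal K$ charges the interior of $\mathcal S$. By compactness of these constraints, with singular covariances included, and lower semicontinuity, it does so uniformly. Thus $Q_K^A(\mathcal S)\ge1/c$.

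Suppose that one of the two excess MSEs tends to zero along a subsequence. Along a further subsequence, $Q_K^A$ converges vaguely to a measure $\nu$, and $\nu(\mathcal S)>0$. The functions $f_n(y-x)$ and $xf_n(y-x)$ of $x$ vanish at infinity, so for every $y$,
$$A\hat h_{Q_K}(y)\to g_\nu(y):=\frac{\int xf_n(y-x)\,d\nu(x)}{(\nu*f_n)(y)} .$$
Under either test law, the density of $y$ converges pointwise to $P_0^A*f_n>0$, and $\mathrm E[Ah\mid y]$ converges pointwise to $g_{P_0^A}(y)$. Fatou's lemma and continuity force $g_\nu=g_{P_0^A}$.

Differentiating under the integral shows that $g_\nu$ determines the gradient of $\log(\nu*f_n)$. Hence $\nu*f_n$ is a multiple of $P_0^A*f_n$. By Fourier transformation, $\nu$ is a multiple of $P_0^A$. This contradicts $\nu(\mathcal S)>0$. $\blacksquare$

## Appendix B: Proof of Proposition 1

**Lemma 2.** *Let $A$ be invertible, let $Q_K\to Q$ weakly, and let $\mathrm E\|y\|^2<\infty$. Then $\mathrm E\|\hat h_{Q_K}(y)-\hat h_Q(y)\|^2\to0$.*

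*Proof.* The integrands in (1) are bounded and continuous, which gives pointwise convergence. Put $d(h')=\|y-Ah'\|_\Sigma^2$. Jensen's inequality under the posterior gives
$$d(\hat h_{Q_K}(y))\le2\log\frac{\int e^{-d/2}\,dQ_K}{\int e^{-d}\,dQ_K}.\tag{11}$$
The numerator is at most one. By tightness, the denominator is at least $e^{-c(1+\|y\|^2)}$. Dominated convergence applies. $\blacksquare$

*Proof of Proposition 1.* The vector $Bu$ is a Lipschitz function of $3L$ bounded real parameters. It can therefore be quantized to $K$ points with error at most $cK^{-1/(3L)}$. Take these points as means, their probabilities as weights, and $\lambda_KI$ as covariances.

By convexity of relative entropy, this GMM $Q$ has $\mathrm{KL}(P_{\lambda_K}\|Q)\le cK^{-2/(3L)}/\lambda_K\to0$. Since the deficits vanish, also $\mathrm{KL}(P_{\lambda_K}\|Q_K)\to0$. Pinsker's inequality gives $Q_K\to P_\lambda$ weakly, and Lemma 2 applies. $\blacksquare$

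## Appendix C: Proof of Theorem 3

Throughout, $h$ follows (3) and $N\ge64$. The proof is given after two lemmas. Put
$$\omega(x)=\min\{1,\ 2N^2x,\ 2N^2(1-x)\},\qquad 0\le x\le1 .$$

**Lemma 3.** *Let $(x_1,\dots,x_N)\in[0,1]^N$ have density proportional to $\prod_{i<l}(x_i-x_l)^2$. Then*
$$W(x):=\mathrm E\sum_{i,l:\ x_i<x<x_l}\frac2{x_l-x_i}\ \ge\ 0.14\,N^2\omega(x).$$

*Proof.* The points have intensity $\Lambda(x)=\sum_{i<N}(2i+1)\mathsf P_i(1-2x)^2$, where $\mathsf P_i$ are the Legendre polynomials. The logarithmic derivative of the joint density in $x_i$ is $\sum_{l\ne i}2/(x_i-x_l)$. Hence
$$\Lambda(x)-\Lambda(0)=\mathrm E\sum_{i:\,x_i<x}\ \sum_{l\ne i}\frac2{x_i-x_l}=-W(x),$$
because pairs with both points below $x$ cancel. Thus $W(x)=\sum_{i<N}(2i+1)\big(1-\mathsf P_i(1-2x)^2\big)$.

For $1\le i<N$, let $n_i=i(i+1)\le N^2$. By Legendre's equation, Sonin's function $\mathsf P_i^2+(1-t^2)\mathsf P_i'^2/n_i$ has derivative $2t\mathsf P_i'^2/n_i$. It equals one at $t=1$, so
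$$1-\mathsf P_i(t)^2\ge\int_{|t|}^1\frac{2v\,\mathsf P_i'(v)^2}{n_i}\,dv .$$
We have $\mathsf P_i'(1)=n_i/2$ and $|\mathsf P_i''|\le\mathsf P_i''(1)\le n_i^2/8$ on $[-1,1]$, see [11]. Hence $\mathsf P_i'\ge3n_i/8$ on $[1-N^{-2},1]$, and
$$1-\mathsf P_i(1-2x)^2\ge\tfrac9{32}(1-N^{-2})\,n_i\,\omega(x)/N^2 .$$
Since $\sum_{i<N}(2i+1)n_i=N^2(N^2-1)/2$, we get $W\ge\frac9{64}(1-N^{-2})^2N^2\omega$. $\blacksquare$

We next study one responsibility in isolation. Let $r(h)\in(0,1]$ be continuous. Let $w=\mathrm Er$, let $r'(h)=r(-h)$, and let $\bar r(\theta)$ be the average of $r$ over $\phi$. Write $\mathrm E_r[\,\cdot\,]=\mathrm E[r\,\cdot\,]/w$ and
$$\mu=\mathrm E_rh,\qquad T=\mathrm E_r[hh^{\mathrm H}]=\mathrm E_r[aa^{\mathrm H}],\qquad C=T-\mu\mu^{\mathrm H}.$$
The law of $h$ charges no complex affine hyperplane, so $C\succ0$. Put
$$s=\mu^{\mathrm H}T^{-1}\mu,\qquad t=\mu^{\mathrm H}C^{-1}\mu=\frac s{1-s},\qquad\beta(h)=\operatorname{Re}(\mu^{\mathrm H}C^{-1}h).$$
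Then $\det C=(1-s)\det T$. The likelihood gained by letting $r$ depend on the phase will be measured by
$$G=-\log(1-s)-\mathrm E_r\log(r/\bar r).$$

Let $\mathcal D(w)$ be the determinant (4) for the uniform law on an interval of length $w\Theta$, and let $\Delta=\log(\det T/\mathcal D(w))$. Comparing quantile functions in (4), and using that the sine is increasing and concave on $[0,\pi/2]$, gives two facts:

- **(F1)** A law on $[0,\Theta]$ with density at most $1/(w\Theta)$ has determinant (4) at least $\mathcal D(w)$. In particular, $\Delta\ge0$.
- **(F2)** $\mathcal D(\gamma w)\ge\gamma^{N(N-1)}\mathcal D(w)$ for $0<\gamma\le1$.

Finally, let $\vartheta$ be the quantile function of $\theta$ under $\mathrm E_r$. Its derivative is $w\Theta(1+\psi)$, where $\psi(x)=1/\bar r(\vartheta(x))-1\ge0$. Put
$$S=\int_0^1\log(1+\psi)\,dx,\qquad R=\int_0^1\psi\log(1+1/\psi)\,dx\le1 .$$
Equivalently, $wS=-\mathrm E[\bar r\log\bar r]$ and $wR=-\mathrm E[(1-\bar r)\log(1-\bar r)]$.

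**Lemma 4.** *Suppose that $w\Theta\le1/N$.*

*(a) We have $G\le-\log(1-s)\le2S\le\Delta+1$.*

*(b) If $\Delta>10^{-3}$, then $3S+R\le\Delta-4\cdot10^{-4}$.*

*(c) If $\Delta\le10^{-3}$, then $G\le10^{-5}t$ and $\mathrm E_r[(1-r')\beta^2]\le t/5$. Moreover, two independent draws of $\theta$ under $\mathrm E_r$ have mean distance at most $w\Theta$.*

*Proof.* For $x_i<x_l$, let $\alpha=w\Theta(x_l-x_i)/2\le1/128$, and let $\psi_{il}$ be the average of $\psi$ over $[x_i,x_l]$. Then $(\vartheta(x_l)-\vartheta(x_i))/2=\alpha(1+\psi_{il})\le\pi/2$. Concavity of the sine gives
$$\frac{\sin(\alpha(1+\psi_{il}))}{\sin\alpha}\ge1+\frac{1-\sin\alpha}{\pi/2-\alpha}\,\psi_{il}\ge1+0.63\,\psi_{il}.$$
By (4), $e^\Delta\ge\mathrm E\prod_{\text{pairs}}(1+0.63\psi_{il})^2$, where the points have density proportional to $\prod_{\text{pairs}}\sin^2\alpha$. Since $1-\alpha^2/3\le(\sin\alpha/\alpha)^2\le1$ and $\alpha\le1/(2N)$, this density is at least $23/24$ times the density in Lemma 3.

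We use this in two ways. First, the product is at least $1+2\cdot0.63\sum\psi_{il}$. Second, we apply Jensen's inequality to its logarithm and note that $\log(1+0.63\psi_{il})$ is at least $0.63$ times the average of $\log(1+\psi)$ over $[x_i,x_l]$. Since $0.63\cdot\frac{23}{24}\cdot0.14>\frac1{12}$, Lemma 3 yields
$$\int\omega\psi\le\frac{12(e^\Delta-1)}{N^2},\qquad\int\omega\log(1+\psi)\le\frac{12\Delta}{N^2}.\tag{12}$$

The set $\{\omega<1\}$ has length $N^{-2}$. On it, $-\log\omega$ has average one, and $\omega(1+\psi)$ has average at most $12e^\Delta$. By Jensen's inequality, $\log(1+\psi)$ has average at most $\Delta+4$ there. With (12) on the complement,
$$S\le(13\Delta+4)/N^2.\tag{13}$$

*(a)* Let $v(\theta)=\mathrm E_r[e^{\mathrm j\phi}\mid\theta]$, so that $\mu=\mathrm E_r[va]$. Bessel's inequality gives $s\le\mathrm E_r|v|^2$. The conditional density of $\phi$ relative to $\mathcal U$ is at most $1/\bar r$. Therefore
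$$|v|\le\frac{\sin(\pi\bar r)}{\pi\bar r}\le1-\bar r^2 .$$
It follows that $1-s\ge\mathrm E_r\bar r^2\ge e^{-2S}$. The other two inequalities follow from $\mathrm E_r\log(r/\bar r)\ge0$ and (13).

*(b)* If $\Delta>1.2$, then (13) gives $3S+R\le1.003+0.01\Delta$, which suffices. Otherwise, use the entropy bound for the geometric distribution,
$$\log(1+\psi)+\psi\log(1+1/\psi)\le\gamma\psi-\log(1-e^{-\gamma}),\qquad\gamma>0,$$
with $\gamma=N^2\omega/144$. By (12) and $\int_0^\infty-\log(1-e^{-x})\,dx=\pi^2/6$,
$$3(S+R)\le\frac{e^\Delta-1}4+\frac{72\pi^2}{N^4}-3\log\big(1-e^{-N^2/144}\big)\le\frac\Delta2+10^{-4}.$$
This proves (b).

*(c)* Let $f(\theta)=\mathrm E_r[1-r'\mid\theta]$, $V=\mathrm E_rf$, and $O=\mathrm E_r[(1-r')hh^{\mathrm H}]=\mathrm E_r[faa^{\mathrm H}]$. In quantile coordinates,
$$f\le\min\{1,\psi\}\le(1-6\omega)_++6\omega\psi .$$
Hence (12) gives $N^2V\le\frac1{12}+72(e^\Delta-1)\le0.156$.

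The matrix $T-O$ is the integral of $aa^{\mathrm H}$ against a measure of mass $1-V$ and density at most $1/(w\Theta)$. By (F1) and (F2),
$$\det(I-T^{-1}O)\ge e^{-\Delta}(1-V)^{N^2}>5/6 .$$
All eigenvalues of $T^{-1}O$ lie in $[0,1]$, so $O\preceq T/6$.

By symmetry, $\mathrm E[rr'h]=0$, and thus $\mu=\mathrm E_r[(1-r')h]$. Cauchy–Schwarz gives
$$s=\mathrm E_r[(1-r')\mu^{\mathrm H}T^{-1}h]\le\sqrt{Vs/6},$$
so $s\le V/6\le10^{-5}$. Since $C^{-1}\mu=T^{-1}\mu/(1-s)$, we obtain
$$\mathrm E_r[(1-r')\beta^2]\le\frac{s}{6(1-s)^2}\le\frac t5 .$$
Applying (5) to the conditional law of $\phi$ gives $\mathrm E_r\log(r/\bar r)\ge\mathrm E_r|v|^2\ge s$. Hence $G\le-\log(1-s)-s\le s^2\le10^{-5}t$.

Finally, the mean distance is $w\Theta\int2x(1-x)(1+\psi)\,dx\le w\Theta(\frac13+\int\omega\psi)\le w\Theta$. $\blacksquare$

*Proof of Theorem 3.* We use the variational form of EM [14]. For measurable $r_k(h)\ge0$ with $\sum_{k=1}^Kr_k=1$, define $w_k,\mu_k,C_k$ as above and put
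$$\Phi(r)=\sum_kw_k\big[\log w_k-\log\det(\pi eC_k)\big]-\sum_k\mathrm E[r_k\log r_k].$$
By Jensen's inequality, the GMM with parameters $w_k,\mu_k,C_k$ has log-likelihood at least $\Phi(r)$. Conversely, a GMM with responsibilities $r$ has log-likelihood at most $\Phi(r)$, with equality only if its parameters are $w_k,\mu_k,C_k$. Thus $\sup\Phi=\mathcal L^*_{K,0}$. The responsibilities of a maximizing GMM maximize $\Phi$, and its parameters are their moments.

*Existence.* Take the responsibilities of a maximizing sequence and pass to a weak-\* limit in $L^\infty(P_0)$. The moments converge. The entropy term is concave and norm continuous on $L^2(P_0)$, hence weakly upper semicontinuous. If $w_k\to0$, then Lemma 4(a) and (F2) give $\det C_k\ge w_k^{N(N-1)}/c$, so the corresponding term of the first sum has a nonpositive upper limit. The limit therefore maximizes $\Phi$.

*Small weights.* Let $Q_K$ be a maximizer with responsibilities $r$. By (8), Lemma 1, and Theorem 1, we have $I(k;h)\ge\log K-c$. On the other hand,
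$$I(k;h)\le H(w)\le\log2+(1-\max_kw_k)\log K .$$
Hence $\max_kw_k\le c/\log K$, and Lemma 4 applies to all components once $K$ is large.

Let $\mathcal G=\{k:\Delta_k\le10^{-3}\}$. Let $\mathcal B$ be the set of the remaining components and $w_{\mathcal B}$ their total weight. We bound the means in $\mathcal G$ by $w_{\mathcal B}$ and then show that $w_{\mathcal B}=0$.

*Bounding the means.* We have $w_kt_k=\mathrm E[r_k\beta_k]=\sum_l\mathrm E[r_kr_l'\beta_k]$. Since the components are Gaussian,
$$\frac{r_kr_l'}{r_k'r_l}=e^{4(\beta_k-\beta_l)},\qquad\text{so}\qquad r_kr_l'-r_k'r_l=(r_kr_l'+r_k'r_l)\tanh\big(2(\beta_k-\beta_l)\big).$$
The symmetries $h\mapsto-h$ and $k\leftrightarrow l$ give
$$\begin{aligned}\sum_{k,l\in\mathcal G}\mathrm E[r_kr_l'\beta_k]&=\frac14\sum_{k,l\in\mathcal G}\mathrm E\big[(r_kr_l'-r_k'r_l)(\beta_k-\beta_l)\big]\\&\le\frac12\sum_{k,l\in\mathcal G}\mathrm E\big[(r_kr_l'+r_k'r_l)(\beta_k-\beta_l)^2\big]\le4\sum_{\substack{k,l\in\mathcal G\\k\ne l}}\mathrm E[r_kr_l'\beta_k^2].\end{aligned}$$
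For $l\in\mathcal B$, use $\beta_k\le4\beta_k^2+1/16$. With Lemma 4(c), we obtain
$$\sum_{k\in\mathcal G}w_kt_k\le4\sum_{k\in\mathcal G}\mathrm E[r_k(1-r_k')\beta_k^2]+\frac{w_{\mathcal B}}{16}\le\frac45\sum_{k\in\mathcal G}w_kt_k+\frac{w_{\mathcal B}}{16}.$$
In particular,
$$\sum_{k\in\mathcal G}w_kt_k\le w_{\mathcal B}.\tag{14}$$

*A competitor.* Averaging over the phase gives $\Phi(\bar r)=\Phi(r)-\sum_kw_kG_k$. We now cut the components in $\mathcal B$ out of the sector and close the gaps. Let
$$b=\sum_{k\in\mathcal B}\bar r_k,\qquad\tau(\theta)=\int_0^\theta(1-b).$$
If $\mathcal G\ne\emptyset$, then $b<1$, and $\tau$ maps $[0,\Theta]$ bijectively onto $[0,(1-w_{\mathcal B})\Theta]$. On this interval, set $\tilde r_k(\tau(\theta))=\bar r_k(\theta)/(1-b(\theta))$ for $k\in\mathcal G$. Tile the rest of the sector with intervals of lengths $w_k\Theta$, $k\in\mathcal B$, and let $\tilde r_k$ be their indicators.

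Compare $\tilde r$ with $\bar r$. Both have the weights $w_k$ and zero means.

- For $k\in\mathcal G$, the conditional law of $\theta$ is mapped by the contraction $\tau$. By (4), $\det T_k$ does not increase.
- For $k\in\mathcal B$, $\log\det T_k$ decreases by $\Delta_k$.
- The entropy term decreases by $\sum_{\mathcal B}w_kS_k-\mathrm E[(1-b)\log(1-b)]$. This is at most $\sum_{\mathcal B}w_k(S_k+R_k)$, because $-(1-x)\log(1-x)$ is concave and vanishes at zero, hence is subadditive.

By optimality of $r$, Lemma 4, and (14),
$$0\ge\Phi(\tilde r)-\Phi(r)\ge\sum_{k\in\mathcal B}w_k(\Delta_k-3S_k-R_k)-10^{-5}\sum_{k\in\mathcal G}w_kt_k\ge(4\cdot10^{-4}-10^{-5})\,w_{\mathcal B}.$$
Thus $w_{\mathcal B}=0$, and (14) gives $\mu_k=0$ for all $k$. Then $C_k=\mathrm E[aa^{\mathrm H}\mid k]$ is Toeplitz, which proves part 1.

*The limit.* By Lemma 4(c) and $\max_kw_k\to0$, we have $\mathrm E\|C_k-a(\theta)a(\theta)^{\mathrm H}\|\to0$. The characteristic function $\mathrm Ee^{-\xi^{\mathrm H}C_k\xi/4}$ of $Q_K$ therefore converges to $\mathrm Ee^{-|\xi^{\mathrm H}a(\theta)|^2/4}$, which is that of $P^\circ$. Lemma 2 completes part 2.

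*High signal-to-noise ratio.* Let $(Q,d)$ be $(P_0,2)$ or $(P^\circ,3)$. Near any $h=e^{\mathrm j\phi}a(\theta)$ with $0<\theta<\Theta$, the law $Q$ has a positive continuous density on an embedded real $d$-dimensional manifold. Hence, as $\sigma\to0$, the measures $Q_\sigma(\cdot)=\sigma^{-d}Q(h+\sigma\,\cdot)$ converge vaguely to a multiple of Lebesgue measure on the tangent space. Uniformly in $h$ and $\sigma\le1$, they give mass at most $c\varrho^d$ to the centered ball of any radius $\varrho$, and mass at least $1/c$ to the unit ball.

For $y=h+\sigma z$ with $z\sim\mathcal N_{\mathbb C}(0,I)$, it follows that
$$\frac{\hat h_Q(y)-h}\sigma=\frac{\int\xi\,e^{-\|z-\xi\|^2}dQ_\sigma(\xi)}{\int e^{-\|z-\xi\|^2}dQ_\sigma(\xi)}\longrightarrow\Pi_hz,$$
where $\Pi_h$ is the real orthogonal projection onto the tangent space. By (11) and the two mass bounds, the squared norm of the left side is at most $c(1+\|z\|^2)$. Dominated convergence gives
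$$\sigma^{-2}\,\mathrm E\|\hat h_Q(y)-h\|^2\to d/2 .$$
Together with part 2, this proves part 3. $\blacksquare$
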